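\documentclass[onecolumn,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bF}{\mathbb{F}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Beyond Linear Codes: A Tight Converse for Universal Private Gradient-Type Computation in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the private computation of $g(X_1)+\dots+g(X_K)$, where $g$ is a polynomial of degree at most $d\ge 2$ in $m$ variables over a finite field and each worker evaluates $g$ at one coded point. Harmonic Coding does this with $K(d-1)+2$ workers, and is known to be optimal among linear schemes in characteristic greater than $d$. We prove that, for $m\ge 2(Kd+2)$ and over any finite field, no \emph{universal} scheme uses fewer workers. Here the encoder and decoder are arbitrary, except that the encoder does not depend on $g$. More generally, for large enough dimension and field size, we find the exact number of workers that universal schemes need against colluding, straggling and adversarial workers, with or without keys at the decoder. We then prove a strong converse that reaches non-universal schemes. If $m$ is large relative to the other parameters and the output length, a private encoder with too few workers permits essentially nothing better than guessing, for all but a $q^{-\Omega(m^d)}$ fraction of the polynomials over $\bF_q$. Hence, for almost every scalar $g$, saving one worker requires giving the encoder $\Omega(m^d)$ symbols of information about $g$, a constant fraction of its full description.
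\end{abstract}

\section{Introduction}

Many learning algorithms spend most of their time applying one function to every block of a dataset and adding up the results. Following Yu and Avestimehr \cite{harmonic}, we call
\begin{align}\label{eq:def}
 f(X_1,\dots,X_K)\triangleq g(X_1)+\dots+g(X_K)
\end{align}
a \emph{gradient-type} function when $g$ is a polynomial. To delegate (\ref{eq:def}) without disclosing the data, a master sends a coded point $\tilde X_i$ to each worker $i$, receives $g(\tilde X_i)$, and decodes. The question is how many workers this takes.

The main theorem of \cite{harmonic} has two parts. First, Harmonic Coding hides the data from each single worker using $K(d-1)+2$ workers, where $d=\deg g$. It is \emph{universal}: one encoder serves all polynomials of degree at most $d$. Second, if the characteristic exceeds $d$, no scheme does better whose coded points are scalar linear combinations of inputs and keys and whose output is a linear combination of the results. This leaves open whether workers can be saved by a nonlinear encoder, by an encoder that mixes the coordinates of the inputs, or by tolerating errors.

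We show that, for universal schemes on long enough inputs, none of these saves a worker, in any characteristic. Our converse covers $T$ colluding workers, $S$ stragglers and $A$ adversaries, and it is tight over every field with at least as many elements as there are inputs and workers in the keyless scheme (Theorem~\ref{thm:univ}). In this setting it also shows that one straggler removes the entire gain over Lagrange Coded Computing (LCC) \cite{lcc}, and that giving the keys to the decoder saves exactly $T$ workers.

We then let the encoder depend on $g$. Some limit on this dependence is necessary, since an unrestricted encoder can evaluate $g$ by itself. We prove that, for almost every scalar polynomial in a large number $m$ of variables, an encoder that saves a worker must know a constant fraction of the description of $g$. This holds even if the decoder is computationally unbounded and only has to do slightly better than guessing (Theorem~\ref{thm:strong}). When the field has at least $m$ elements, an arithmetic circuit for such an encoder has size $\Omega(m^d)$, the same order as one that computes $f$ with no workers at all.

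The main idea is to find linear codes inside an arbitrary encoder. We select $d$ blocks of coordinates with rapidly growing lengths. In each block we record which linear combinations of inputs and coded points are predictable from the earlier blocks, and we use these as the parity checks of a code. Privacy of the encoder makes the $d$ codes private. With too few workers, a dimension bound on their product shows that no decoding identity is available. A moment computation turns the absence of an identity into the absence of correlation between $f$ and the results, with so few exceptional polynomials that we can take a union bound over encoders.

\noindent\textbf{Related Work.}
The closest work is \cite{harmonic}. Its converse allows nonlinear decoding when $g$ is multilinear, but always assumes linear encoding. LCC \cite{lcc}, a relative of packed secret sharing \cite{shamir,fy}, recovers all $K$ values $g(X_k)$, and its converse also assumes linear encoding. Other trade-offs arise if workers evaluate several points \cite{glcc}, and converses for linearly decodable private matrix multiplication appear in \cite{tables}. For $K=1$ and $S=A=0$ our threshold is $dT+1$. Barkol, Ishai and Weinreb \cite{biw} proved this threshold for possibly nonlinear multiplicative secret sharing, where the $d$ factors are shared independently and the results are added. The case $K=1$ is also a form of instance hiding \cite{bf}, for which lower bounds for most Boolean functions are known \cite{fkn,bsm}.

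Our algebraic tool is the Kneser theorem for products of codes, due to Mirandola and Z\'emor \cite{mz}; see \cite{lp,liliu} for related bounds on dependencies among tensors and powers of linear forms. For a single code without erasures, the dimension count in Lemma~\ref{lem:alg} is the one Prakash \cite{prakash} uses for quantum codes with transversal gates, and we claim no novelty for that case. Our moment computation follows the approach of Ben-Eliezer, Hod and Lovett \cite{bhl} to the bias of random polynomials, extended to weak sources in \cite{agmr}. Those bounds treat one evaluation of the polynomial, whereas we have $N+K$ evaluations at points correlated by the encoder. Our contribution is the passage from arbitrary schemes to linear codes, and the tight converses that follow.

\section{Problem Formulation}

Let $\bF$ be a field with $q$ elements and characteristic $p$, and let $\bV=\bF^m$ and $\bU=\bF^u$. Fix integers $d\ge2$, $K,T\ge1$ and $S,A\ge0$. Let $\cG$ be the vector space of polynomial maps $g:\bV\to\bU$ of degree at most $d$. Degrees refer to the representation in which every exponent is below $q$.

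An \emph{encoder} for $N$ workers consists of a key $Z$ and arbitrary functions $h_1,\dots,h_N$. The key is any finite random variable independent of the data $X=(X_1,\dots,X_K)\in\bV^K$. Worker $i$ receives $\tilde X_i=h_i(X,Z)\in\bV$, and its \emph{result} is $g(\tilde X_i)$. The encoder is \emph{$T$-private} if the joint distribution of any $T$ or fewer coded points is the same for all values of $X$.

A \emph{decoder} is an arbitrary function of the received results, and it may be designed for $g$. A \emph{keyed} decoder also reads $Z$. We put $\kappa=1$ if decoders are keyed and $\kappa=0$ otherwise. Decoders are deterministic, since any coins of their own can be fixed at the best value. A \emph{run} is a possible value of $(X,Z)$. It \emph{succeeds} if the decoder outputs $f(X)$ under every \emph{admissible corruption}, which erases at most $S$ results and alters at most $A$ others. The decoder is \emph{valid} if all runs succeed. Its \emph{success probability} is taken over $Z$ and a uniform $X$.

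A \emph{universal scheme} is one encoder that has a valid decoder for every $g\in\cG$. A scheme is \emph{linear}, as in \cite{harmonic}, if each coded point is a fixed scalar linear combination of the inputs and of independent uniform keys in $\bV$, and the output for each set of stragglers is a fixed scalar linear combination of the remaining results. The setting of \cite{harmonic} is $T=1$ and $S=A=\kappa=0$.

\section{Main Results}

Put $E\triangleq S+2A$, and define
\begin{align}\label{eq:N}
 N^*\triangleq\begin{cases}(d-1)(K+T-1)+T+1,&E=0,\\ d(K+T-1)+E+1,&E\ge1,\end{cases}
 \qquad\qquad R\triangleq N^*+K.
\end{align}

\begin{theorem}\label{thm:univ}
If $m\ge2R$, then over any finite field every $T$-private universal scheme has at least $N^*-\kappa T$ workers. If $q\ge R$, this number is attained by a universal scheme with a linear encoder.
\end{theorem}

\begin{remark}
For $T=1$ and $E=0$ we have $N^*=K(d-1)+2$. Thus Harmonic Coding is optimal among all universal schemes once $m\ge2(Kd+2)$. The saving of one worker through key access, observed in \cite[Sec.~VI-A]{harmonic}, is then also the largest possible. For $E\ge1$, $N^*$ is the number of workers with which LCC recovers all $K$ summands.
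\end{remark}

\begin{theorem}\label{thm:strong}
Let $\epsilon=(3R)^{-d-4}$, and fix a $T$-private encoder for $N$ workers over any finite field.
\begin{enumerate}
\item[(a)] Suppose $N<N^*-\kappa T$ and $u\le\epsilon m$. For all but a fraction $q^{-(\epsilon m)^d}$ of the $g\in\cG$, every decoder has success probability at most $q^{-1}+q^{-\epsilon m}$.
\item[(b)] Suppose $N<N^*$ and $m\ge1/\epsilon$, with $u$ arbitrary. Fix also a decoder, not depending on $g$, which may read both $X$ and $Z$. For all but a fraction $q^{-(\epsilon m)^d}$ of the $g\in\cG$, its success probability is at most $q^{-1}+q^{-\epsilon m}$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:advice}
Theorem~\ref{thm:strong} applies to non-universal schemes. Suppose a private encoder is selected according to at most $\frac12(\epsilon m)^d$ field symbols that depend arbitrarily on $g$. By a union bound, the conclusion of (a) holds for all but a fraction $q^{-(\epsilon m)^d/2}$ of the $g$. The same is true of (b) when these symbols select both the encoder and the decoder. A scalar $g$ has at most $\binom{m+d}{d}$ coefficients, so for $u=1$ this much information is a constant fraction of $g$.
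\end{remark}

\begin{remark}
Fix $K,T,S,A,d$, and let $u=1$ and $q\ge m\to\infty$. At most $(qL)^{O(L)}$ encoders have arithmetic circuits with $L\ge Rm$ gates, where a gate is a sum, a product, a constant or a uniform key symbol. For $L\le m^d$ this count is $q^{O(dL)}$. By Remark~\ref{rem:advice}, for almost every $g$, any private encoder that has fewer than $N^*-\kappa T$ workers and admits a valid decoder needs $\Omega(m^d)$ gates. Computing $f$ directly takes $O(m^d)$ gates.
\end{remark}

Theorem~\ref{thm:strong} concerns almost all polynomials and says nothing about a prescribed one. For a prescribed $g$ we keep the linearity assumption, and obtain as a by-product a converse in every characteristic. Let $w$ be the degree of $g$ viewed as a map between vector spaces over $\bF_p$, and let $N_w^*$ be $N^*$ with $w$ in place of $d$.

\begin{theorem}\label{thm:lin}
Let $A=\kappa=0$ and $w\ge2$. Every valid $T$-private linear scheme for $g$ has at least $N_w^*$ workers. This is attained if $p\ge N_w^*+K$, and also if $w=\deg g$ and $q\ge N_w^*+K$.
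\end{theorem}

\begin{remark}
We have $w\le\deg g$, with equality when $p>\deg g$. So Theorem~\ref{thm:lin} contains the converse of \cite{harmonic} for degrees at least $2$. It also settles functions outside that converse. For $g(x)=x^{p+1}$ with $q>p\ge2K+2$, $T=1$ and $S=0$, we have $w=2$. The linear optimum is then $K+2$, while Harmonic Coding for degree $p+1$ uses $Kp+2$ workers.
\end{remark}

\section{Achievability Scheme}\label{sec:ach}

This section shows that the converses are tight. For $E\ge1$ the scheme is LCC. For $E=0$ the sum is read off one parity check of a Reed--Solomon code, a device also used in magic state distillation \cite{kt}. From now on, inputs and workers are indexed by disjoint sets $\cD$ and $\cW$, and $\cI\triangleq\cD\cup\cW$.

\subsection{Example for $K=T=d=2$ and $E=0$}

Take $q=8$. Assign two field elements to the inputs and the other six to workers. Choose a uniform $\bV$-valued polynomial $\nu$ of degree at most $3$ that takes the values $X_1,X_2$ at the first two elements, and give each worker the value of $\nu$ at its element. Any two workers see independent uniform vectors. Since $g\circ\nu$ has degree at most $6$, its values sum to zero over $\bF_8$. Hence the six results add up to $f$.

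\subsection{General Scheme}

Let $|\cW|=N^*$ and choose distinct $\alpha_i\in\bF$ for $i\in\cI$. Let $\pi$ be a scalar polynomial of degree at most $K+T-1$, specified below, with no root among the $\alpha_i$. Draw independent uniform keys $Z_i\in\bV$ for $T$ of the workers. Let $\nu$ be the $\bV$-valued polynomial of degree at most $K+T-1$ for which $\nu/\pi$ equals $X_k$ at $\alpha_k$ for $k\in\cD$, and equals $Z_i$ at $\alpha_i$ for these $T$ workers. Encode by
\begin{align}
 \tilde X_i=\nu(\alpha_i)/\pi(\alpha_i),\qquad i\in\cW .
\end{align}
For fixed data, interpolation gives a bijection between the keys and any $T$ coded points, so the encoder is $T$-private. For every $g\in\cG$, the function $\varphi\triangleq\pi^d\,g(\nu/\pi)$ is a polynomial of degree at most $d(K+T-1)$.

If $E\ge1$, take $\pi=1$. The results form a Reed--Solomon codeword of distance $S+2A+1$, so the master recovers $\varphi$ and hence $f$.

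If $E=0$, then $\deg\varphi\le R-2$. With $\Delta_i\triangleq\prod_{j\ne i}(\alpha_i-\alpha_j)$, the leading coefficient in Lagrange's formula gives
\begin{align}\label{eq:check}
 \sum_{i\in\cI}\varphi(\alpha_i)/\Delta_i=0 .
\end{align}
The $d$th powers have at most $d$ cosets in $\bF^\times$, and $R>dK$. We may therefore assign to $\cD$ points whose $\Delta_k$ lie in one coset, say $\Delta_k=\delta\eta_k^d$. There are $q$ polynomials $\pi$ of degree at most $K$ with $\pi(\alpha_k)=\eta_k$ for all $k\in\cD$. Each worker's point is a root of exactly one of them, and $q>N^*$, so one of them has no root among the $\alpha_i$. For this $\pi$, equation (\ref{eq:check}) reads
\begin{align}
 f(X)=-\delta\sum_{i\in\cW}\frac{\pi(\alpha_i)^d}{\Delta_i}\,g(\tilde X_i).
\end{align}

In both cases a keyed decoder can compute the $T$ values $g(Z_i)$ itself, which leaves $N^*-T$ workers. This proves the achievability part of Theorem~\ref{thm:univ}. For $A=\kappa=0$ the scheme is linear. Applying it with $d=w$, over $\bF_p$ or over $\bF$ respectively, gives the two achievability claims of Theorem~\ref{thm:lin}.

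\section{Converse}\label{sec:conv}

Let $X$ be uniform. Write $Y_k=X_k$ for $k\in\cD$ and $Y_i=\tilde X_i$ for $i\in\cW$. For $b\in\bF^{\cI}$ put $b\cdot Y\triangleq\sum_i b_iY_i$. If $\kappa=1$, let $\sigma=Z$ and $T'=0$. If $\kappa=0$, let $\sigma$ be a constant and $T'=T$. We first record what privacy and decodability give us.

Call $b$ \emph{$T$-revealing} if it has a nonzero entry in $\cD$ and at most $T$ nonzero entries in $\cW$. A nonzero combination of the inputs is uniform, independent of any $T$ coded points, and independent of $Z$. Therefore:
\begin{itemize}
\item[(P)] If $b$ is $T$-revealing, then $b\cdot Y$ is uniform on $\bV$. If $b$ is $T'$-revealing, then $b\cdot Y$ is uniform conditionally on $\sigma$.
\end{itemize}

Next fix a decoder and whatever it reads besides the results. Call a word in $\bU^N$ \emph{stable} if the decoder gives one output on all its admissible corruptions. Two words that differ in at most $S+2A$ places have a common admissible corruption, so they have the same output if both are stable. Using the output of any stable completion, we obtain:
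\begin{itemize}
\item[(D)] For each $\cE\subseteq\cW$ with $|\cE|\le E$, there is a decoder $\ell_\cE$ that ignores the results in $\cE$ and returns $f(X)$ from the remaining true results on every successful run. It is determined by the original decoder and $\cE$.
\end{itemize}

A \emph{code} is a subspace $C\subseteq\bF^{\cI}$. It is \emph{$T$-private} if $C^\perp$ contains no $T$-revealing vector. The product $C*C'$ is the span of the coordinatewise products $x*y$ with $x\in C$ and $y\in C'$. An \emph{$\cE$-decoding vector} is a vector in $\bF^{\cI}$ that equals $1$ on $\cD$ and $0$ on $\cE$. All three converses reduce to the next lemma, proved in Appendix~\ref{app:alg}.

\begin{lemma}\label{lem:alg}
Let $C_1,\dots,C_{d-1}$ be $T$-private codes and let $C_d$ be a $T'$-private code. Suppose that $(C_1*\dots*C_d)^\perp$ contains an $\cE$-decoding vector for every $\cE\subseteq\cW$ with $|\cE|\le E$. Then $N\ge N^*-T+T'=N^*-\kappa T$.
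\end{lemma}

We call a tuple $(C_1,\dots,C_d)$ \emph{private} if it meets the privacy hypothesis of this lemma.

\subsection{Universal Schemes}

We prove the converse part of Theorem~\ref{thm:univ}. We may assume $N<N^*$. By setting the other components of $g$ to zero, we may also assume $u=1$.

Compare each run $Y$ with a reference run $Y^0$ whose data are zero. Its key is $Z$ if $\kappa=1$, and one fixed value if $\kappa=0$. The span $U$ of the points $Y^0_i$ has dimension at most $N$ and is determined by $\sigma$. Define
\begin{align*}
 C_1=\dots=C_{d-1}&=\{(\lambda(Y_i))_{i\in\cI}:\lambda\in\bV^*\},&
 C_d&=\{(\lambda(Y_i))_{i\in\cI}:\lambda\in\bV^*,\ \lambda|_U=0\}.
\end{align*}
Their duals are $\{b:b\cdot Y=0\}$ and $\{b:b\cdot Y\in U\}$. By (P), this tuple fails to be private with probability at most $q^{N+K}(q^{-m}+q^{N-m})<1$. Fix a run for which it is private.

Let $|\cE|\le E$. Suppose $g\in\cG$ satisfies $g(Y_i)=g(Y_i^0)$ for all $i\in\cW\setminus\cE$. The decoder $\ell_\cE$ for this $g$ then sees the same input in both runs, so $\sum_{k\in\cD}(g(Y_k)-g(Y_k^0))=0$. A linear functional on $\cG$ that vanishes on the common kernel of some others lies in their span. Hence there is an $\cE$-decoding vector $c$ with
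\begin{align}
 \sum_{i\in\cI}c_i\big(g(Y_i)-g(Y_i^0)\big)=0\qquad\text{for all }g\in\cG .
\end{align}
Take $g=\lambda_1\cdots\lambda_d$ with $\lambda_j\in\bV^*$ and $\lambda_d|_U=0$. The reference terms vanish, so $c\perp C_1*\dots*C_d$. Lemma~\ref{lem:alg} completes the proof.

\subsection{The Strong Converse}

We now prove Theorem~\ref{thm:strong}. In case (a) let $\bar u=u$. In case (b) let $\bar u=1$, and define $\sigma$ and $T'$ as for $\kappa=0$. In both cases $1\le\bar u\le\epsilon m$ and $|\cI|<R$. Put
\[
 n\triangleq\Big\lfloor\frac{m}{2(3R)^d}\Big\rfloor,\qquad s\triangleq\frac{n}{2R},\qquad r_j\triangleq(3R)^jn\quad(1\le j\le d).
\]
Since $m\ge(3R)^{d+4}$ and $2\le d\le R$, we have
\begin{align}\label{eq:num}
 n\ge20R^4\epsilon m,\qquad dR^2+R\bar u\le n/16,\qquad s^d\ge\max\{n,\,8(\epsilon m)^d\}.
\end{align}
As $\sum_jr_j\le m$, we can choose disjoint blocks of coordinates of lengths $r_1,\dots,r_d$. Write $v^j\in\bV_j\triangleq\bF^{r_j}$ for the $j$th block of $v\in\bV$, and $Y^j=(Y^j_i)_{i\in\cI}$. Define the histories
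\[
 H_j=(Y^1,\dots,Y^{j-1})\quad(j<d),\qquad H_d=(Y^1,\dots,Y^{d-1},\sigma).
\]
The following lemma, proved in Appendix~\ref{app:lin}, attaches linear codes to the runs of any private encoder.

\begin{lemma}\label{lem:lin}
There are random codes $\mathsf C_1,\dots,\mathsf C_d$, with $\mathsf C_j$ a function of $(H_j,Y^j)$, such that:
\begin{enumerate}
\item[(i)] $\Pr[\mathsf C_j=C,\ b\cdot Y^j=v\mid H_j]\le q^{-n}$ for every $j$, every code $C$, every $b\notin C^\perp$ and every $v\in\bV_j$;
\item[(ii)] the tuple $(\mathsf C_1,\dots,\mathsf C_d)$ is private with probability at least $1-dq^{-n}$.
\end{enumerate}
\end{lemma}

Fix a nontrivial additive character $\chi$ of $\bF$. The next lemma, proved in Appendix~\ref{app:bias}, says that a combination of evaluations is nearly unbiased unless it is a parity check of the product code.

\begin{lemma}\label{lem:bias}
Fix codes $C_1,\dots,C_d$ and a vector $c\notin(C_1*\dots*C_d)^\perp$. Let $\theta$ be a complex function of the run with $|\theta|\le1$ that vanishes outside $\Omega\triangleq\{\mathsf C_j=C_j\text{ for all }j\}$. Put $\Phi\triangleq\sum_ic_i\,Y_i^1\otimes\dots\otimes Y_i^d$. Then all but a fraction $q^{-s^d/4}$ of the linear functionals $G$ on $\bV_1\otimes\dots\otimes\bV_d$ satisfy
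\begin{align}\label{eq:bias}
 \bE\,\big|\bE[\theta\,\chi(G(\Phi))\mid H_d]\big|\le q^{-n/8}.
\end{align}
\end{lemma}

Let $g=(g_1,\dots,g_u)$ be uniform in $\cG$. Separating the monomials with exactly one variable from each block, write
\[
 g_1(v)=G(v^1\otimes\dots\otimes v^d)+g_1'(v).
\]
Fix $g_1',g_2,\dots,g_u$ arbitrarily. The functional $G$ remains uniform.

Consider one private tuple of codes and its event $\Omega$. By Lemma~\ref{lem:alg}, there is a set $\cE$ with $|\cE|\le E$ such that no $\cE$-decoding vector is orthogonal to the product of these codes. Let $\rho$ list the first $\bar u$ components of the results outside $\cE$. Write the first component of the output of $\ell_\cE$ as $\psi(\rho)$. In case (a), the function $\psi$ is determined by the decoder and $\sigma$. In case (b), it is determined by the run and does not depend on $G$.

Let $f_1$ be the first component of $f$. For $\beta\in\bF^\times$, expand $\chi(-\beta\psi(\rho))=\sum_a\gamma_{\beta,a}\,\chi(\beta\, a\cdot\rho)$ in characters, where $|\gamma_{\beta,a}|\le1$. Then
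\begin{align}\label{eq:fourier}
 \mathbf 1[f_1=\psi(\rho)]=\frac1q+\frac1q\sum_{\beta\ne0}\sum_a\gamma_{\beta,a}\,\chi\big(\beta(f_1+a\cdot\rho)\big).
\end{align}
The part of $\beta(f_1+a\cdot\rho)$ that involves $g_1$ is $\sum_ic_ig_1(Y_i)$, where $c/\beta$ is an $\cE$-decoding vector. So $c$ meets the hypothesis of Lemma~\ref{lem:bias}. The character in (\ref{eq:fourier}) equals $\theta_0\,\chi(G(\Phi))$, where $\theta_0$ is a function of the run that has modulus one and does not depend on $G$.

In case (a), apply Lemma~\ref{lem:bias} with $\theta=\mathbf 1_\Omega\theta_0$, which does not involve the decoder. For every decoder, $\gamma_{\beta,a}$ is a function of $H_d$ and factors out of the inner expectation in (\ref{eq:bias}). In case (b), apply the lemma with $\theta=\mathbf 1_\Omega\theta_0\gamma_{\beta,a}$. Either way, outside a fraction $q^{-s^d/4}$ of the $G$,
\begin{align}\label{eq:term}
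 \big|\bE\big[\mathbf 1_\Omega\,\gamma_{\beta,a}\,\chi\big(\beta(f_1+a\cdot\rho)\big)\big]\big|\le q^{-n/8},
\end{align}
and in case (a) this holds for all decoders at once.

There are at most $q^{dR^2}$ tuples of codes and, for each, at most $q^{R\bar u}$ pairs $(\beta,a)$. By (\ref{eq:num}) this makes at most $q^{n/16}$ terms. So (\ref{eq:term}) holds for all of them outside a fraction $q^{n/16-s^d/4}\le q^{-s^d/8}\le q^{-(\epsilon m)^d}$ of the $G$. For any other $G$, integrate (\ref{eq:fourier}) over each $\Omega$ and add. These events are disjoint, so (D) and Lemma~\ref{lem:lin}(ii) bound the success probability by
\[
 dq^{-n}+q^{-1}+q^{n/16}q^{-n/8}\ \le\ q^{-1}+q^{-n/32}\ \le\ q^{-1}+q^{-\epsilon m}.
\]
This proves Theorem~\ref{thm:strong}.

\subsection{Linear Schemes for a Prescribed Function}

It remains to prove the converse part of Theorem~\ref{thm:lin}. Running a linear encoder on scalar inputs and keys gives a code $C\subseteq\bF^{\cI}$, and the possible values of $Y$ form $C\otimes\bV$. By (P), $C$ is $T$-private. For each $|\cE|\le S$, validity gives an $\cE$-decoding vector $c$ with $\sum_ic_ig(Y_i)=0$ on $C\otimes\bV$.

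We polarize as in \cite{harmonic,lcc}, but to order $w$:
\[
 B(v_1,\dots,v_w)\triangleq\sum_{J\subseteq\{1,\dots,w\}}(-1)^{w-|J|}\,g\Big(\sum_{j\in J}v_j\Big).
\]
This map is $\bF_p$-multilinear. It is nonzero: in coordinates over $\bF_p$, a monomial of degree $w$ has all its exponents $e_l$ below $p$, and evaluating $B$ at the corresponding basis vectors returns its coefficient times $\prod_le_l!\ne0$. The same computation over $\bF$ shows that $w=\deg g$ when $p>\deg g$.

Fix $v_1,\dots,v_w$ and a component $B_0$ of $B$ with $B_0(v_1,\dots,v_w)\ne0$. The automorphisms of $\bF$ form an $\bF$-basis of the $\bF_p$-linear maps $\bF\to\bF$. So there is a unique expansion
\[
 B_0(t_1v_1,\dots,t_wv_w)=\sum_\phi\gamma_\phi\,\phi_1(t_1)\cdots\phi_w(t_w)
\]
over tuples $\phi$ of automorphisms, and we fix one with $\gamma_\phi\ne0$. For $x_1,\dots,x_w\in C$ and all $t_j\in\bF$, validity gives $\sum_ic_iB_0(t_1x_{1,i}v_1,\dots,t_wx_{w,i}v_w)=0$. Uniqueness of the expansion yields $\sum_ic_i\prod_j\phi_j(x_{j,i})=0$. Thus each of the vectors $c$ is orthogonal to $\phi_1(C)*\dots*\phi_w(C)$. These $w$ codes are $T$-private, so Lemma~\ref{lem:alg} gives $N\ge N_w^*$.

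\section{Conclusion}

For $m\ge2R$ and $q\ge R$, we have determined the number of workers that universal private gradient-type computation requires, with no linearity assumption. For larger $m$ and short outputs, the bound persists for almost all polynomials even when the encoder has $\frac12(\epsilon m)^d$ symbols of information about $g$. Two examples with $T=1$ and $E=\kappa=0$ show that the restrictions in this last statement have the right order. Both use $K+1<N^*$ workers.

\subsection{An Encoder That Knows the Function}

Identify the image of $g$ with a cyclic group, and let $Z$ be uniform in that group. Send fixed preimages under $g$ of $Z$ and of the $K$ group elements $Z+g(X_k)$. This encoder is private, and the results determine every $g(X_k)$. So for $u=1$, the order $m^d$ in Remark~\ref{rem:advice} cannot be raised. Our constant $\epsilon$ is small, and we do not know whether an encoder that saves a worker must know a $1-o(1)$ fraction of $g$.

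\subsection{An Unbounded Decoder with Long Results}

A uniform $g\in\cG$ takes equal values at two given distinct points with probability $q^{-u}$, so it is injective with probability at least $1-q^{2m-u}$. For injective $g$, send $Z,Z+X_1,\dots,Z+X_K$ with $Z$ uniform in $\bV$. The decoder inverts $g$, recovers the data, and computes $f$. Hence Theorem~\ref{thm:strong}(a) fails for $u>2m$ and large $m$. Part (b), which limits what the decoder knows about $g$, has no restriction on $u$.

\begin{thebibliography}{99}
\bibitem{harmonic} Q.~Yu and A.~S. Avestimehr, ``Harmonic coding: An optimal linear code for privacy-preserving gradient-type computation,'' in \emph{Proc. IEEE ISIT}, 2019. arXiv:1904.13206.
\bibitem{lcc} Q.~Yu, S.~Li, N.~Raviv, S.~M.~M. Kalan, M.~Soltanolkotabi, and A.~S. Avestimehr, ``Lagrange coded computing: Optimal design for resiliency, security, and privacy,'' in \emph{Proc. AISTATS}, 2019. arXiv:1806.00939.
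\bibitem{shamir} A.~Shamir, ``How to share a secret,'' \emph{Commun. ACM}, vol.~22, 1979.
\bibitem{fy} M.~Franklin and M.~Yung, ``Communication complexity of secure computation,'' in \emph{Proc. ACM STOC}, 1992.
\bibitem{glcc} J.~Zhu, H.~Tang, S.~Li, and Y.~Chang, ``Generalized Lagrange coded computing: A flexible computation-communication tradeoff for resilient, secure, and private computation,'' arXiv:2204.11168.
\bibitem{tables} R.~G.~L. D'Oliveira, G.~Gaggero, A.~Jaramillo Gil, H.~H. L\'opez, C.~Mart\'inez-Reyes, and D.~Vaghasiya, ``Function tables for secure distributed matrix multiplication,'' arXiv:2609.08154.
\bibitem{biw} O.~Barkol, Y.~Ishai, and E.~Weinreb, ``On $d$-multiplicative secret sharing,'' \emph{J. Cryptology}, vol.~23, 2010.
\bibitem{bf} D.~Beaver and J.~Feigenbaum, ``Hiding instances in multioracle queries,'' in \emph{Proc. STACS}, 1990.
\bibitem{fkn} J.~Feigenbaum, S.~Kannan, and N.~Nisan, ``Lower bounds on random-self-reducibility,'' in \emph{Proc. Structure in Complexity Theory}, 1990.
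\bibitem{bsm} A.~Bogdanov, K.~Dinesh, Y.~Filmus, Y.~Ishai, A.~Kaplan, and S.~Sekar, ``Bounded simultaneous messages,'' arXiv:2310.00334.
\bibitem{mz} D.~Mirandola and G.~Z\'emor, ``Critical pairs for the product Singleton bound,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015. Numbering as in arXiv:1501.06419.
\bibitem{lp} B.~Lovitz and F.~Petrov, ``A generalization of Kruskal's theorem on tensor decomposition,'' arXiv:2103.15633.
\bibitem{liliu} H.~Li and X.~Liu, ``Sharp bounds for minimal dependencies of linear-form powers,'' arXiv:2606.24349.
\bibitem{prakash} S.~Prakash, ``A Singleton bound for codes with transversal non-Clifford gates, and a Tsfasman--Vl\u{a}du\c{t}--Zink construction for large alphabets,'' arXiv:2612.00424.
\bibitem{bhl} I.~Ben-Eliezer, R.~Hod, and S.~Lovett, ``Random low-degree polynomials are hard to approximate,'' \emph{Comput. Complexity}, vol.~21, 2012.
\bibitem{agmr} O.~Alrabiah, J.~Goodman, J.~Mosheiff, and J.~Ribeiro, ``Low-degree polynomials are good extractors,'' in \emph{Proc. APPROX/RANDOM}, 2025. arXiv:2405.10297.
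\bibitem{kt} A.~Krishna and J.-P. Tillich, ``Towards low overhead magic state distillation,'' \emph{Phys. Rev. Lett.}, vol.~123, 2019.
\end{thebibliography}

\appendices

\section{Proof of Lemma \ref{lem:alg}}\label{app:alg}

A code has \emph{full support} if no coordinate vanishes identically on it. Such a code is \emph{indecomposable} if it is not the direct sum of two nonzero codes with disjoint supports. Every full-support code is the direct sum of indecomposable codes on the parts of a partition of the coordinates, which we call its \emph{components} \cite[Lemma~2.10]{mz}. By \cite[Theorem~3.3]{mz}, if $C*C'$ has full support and is indecomposable, then $\dim(C*C')\ge\dim C+\dim C'-1$. A full-support product decomposes whenever one of its factors does. So, by induction, every indecomposable full-support product satisfies
\begin{align}\label{eq:kneser}
 \dim(C_1*\dots*C_e)\ge1+\sum_{j=1}^e(\dim C_j-1).
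\end{align}

Take codes that satisfy the hypotheses with $N$ as small as possible. Put $Q=C_1*\dots*C_{d-1}$ and $P=Q*C_d$. Let $\Gamma$ be the set of vectors in $P^\perp$ that equal $1$ on $\cD$, and fix $c\in\Gamma$. Privacy of $C_j$ says that its data coordinates, as functionals on $C_j$, are independent modulo any $T$ worker coordinates ($T'$ for $j=d$). This property passes to restrictions. It also shows that each $C_j$, and hence $Q$ and $P$, projects onto $\bF^{\cD}$.

Call a nonempty set $J\subseteq\cW$ \emph{removable} if $c'|_J\perp P|_J$ for every $c'\in\Gamma$. Deleting such a set preserves the hypotheses, so there is none. In particular $P$ has full support, and so do all its factors.

\emph{Step 1: the dimensions of $Q$ and $C_d$.} Suppose $x\in Q$ vanishes on $\cW$. Choose $y\in C_d$ whose restriction to $\cD$ is the $k$th unit vector. Then $0=\langle c,x*y\rangle=x_k$. So $Q$ embeds in $\bF^{\cW}$ by restriction, and by the same argument so does $C_d$.

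Consider any $T$-private code that has $K'\ge1$ data coordinates and embeds in its worker coordinates. A basis of the worker functionals spans a data functional, so it has more than $T$ elements. Any $T$ of them, together with the data functionals, are independent. The code therefore has dimension at least $K'+T$. With $T'$ in place of $T$, this gives
\begin{align}\label{eq:Cd}
 \dim C_d\ge K+T'.
\end{align}

Now let $J$ be a component of $Q$ with $K_J\ge1$ data coordinates. Let $j<d$, and suppose $x\in C_j$ vanishes on $J\cap\cW$. Multiply $x$ by words of the other factors of $Q$ that equal $1$ on $\cD$, and then by the indicator of $J$. The result lies in $Q$ and vanishes on $\cW$, so it is zero. Hence $x|_J=0$. The previous paragraph now gives $\dim C_j|_J\ge K_J+T$, and (\ref{eq:kneser}) gives $\dim Q|_J\ge(d-1)(K_J+T-1)+1$. Summing over these components and using $T\ge1$,
\begin{align}\label{eq:Q}
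 \dim Q\ge(d-1)(K+T-1)+1 .
\end{align}

\emph{Step 2: the case $E=0$.} Workers with $c_i=0$ could be deleted, so there are none. By (\ref{eq:Cd}), the words $y\in C_d$ that vanish on $\cD$ form a space of dimension at least $T'$. The map $y\mapsto(c*y)|_{\cW}$ embeds this space in $(Q|_{\cW})^\perp$. Therefore $N\ge\dim Q+T'\ge N^*-T+T'$.

\emph{Step 3: the case $E\ge1$.} Let $J$ be a component of $P|_{\cW}$, and put $L=(P|_J)^\perp$. Two vectors of $\Gamma$ differ by a vector that is supported on $\cW$ and orthogonal to $P|_{\cW}$. So their restrictions to $J$ all lie in one coset of $L$. This coset does not contain $0$, because $J$ is not removable.

Choose $\dim L$ coordinates onto which $L$ projects bijectively. Exactly one vector of the coset vanishes on them. Add one coordinate at which this vector is nonzero. No vector of $\Gamma$ vanishes on all these $\dim L+1$ coordinates, so the hypothesis forces $\dim L\ge E$. By (\ref{eq:kneser}),
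\[
 |J|\ge\dim P|_J+E\ge\dim Q|_J+\dim C_d|_J+E-1 .
\]
Sum over the components, using that $Q$ and $C_d$ embed in $\bF^{\cW}$ and that $E-1\ge0$. With (\ref{eq:Cd}) and (\ref{eq:Q}), this gives $N\ge\dim Q+\dim C_d+E-1\ge N^*-T+T'$. \qed

\section{Proof of Lemma \ref{lem:lin}}\label{app:lin}

Given $H_j=h$, call a pair $(b,v)\in\bF^{\cI}\times\bV_j$ \emph{likely} if $\Pr[b\cdot Y^j=v\mid H_j=h]>q^{-n}$. There are at most $q^{R+n}$ likely pairs. They include $(0,0)$ and are closed under multiplication by scalars. Define $\mathsf C_j$ by
\[
 \mathsf C_j^\perp\triangleq\operatorname{span}\{b:\ (b,\,b\cdot Y^j)\text{ is likely}\}.
\]
If the event in (i) can occur given $H_j=h$, then $(b,v)$ is not likely, because $b\notin C^\perp$. This proves (i).

Every $b\in\mathsf C_j^\perp$ is a sum of $R$ vectors from the spanning set. Hence $b\cdot Y^j$ lies in a set of size at most $q^{R(R+n)}$ determined by $h$. Let $L_j$ be the union of these sets over all values of $Y^1,\dots,Y^{j-1}$. It is a fixed set for $j<d$ and a function of $\sigma$ for $j=d$, and
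\[
 \log_q|L_j|\le R(R+n)+R(r_1+\dots+r_{j-1}).
\]
Since $n\ge R+1$, we have $R+R(R+n)+n\le3Rn=r_1$. Induction on $j$ gives $r_1+R(r_1+\dots+r_{j-1})\le r_j$. Together these yield $q^R|L_j|\,q^{-r_j}\le q^{-n}$.

If $\mathsf C_j$ lacks the required privacy, then $b\cdot Y^j\in L_j$ for some $b$ that is $T$-revealing (for $j<d$) or $T'$-revealing (for $j=d$). By (P) and a union bound over at most $q^R$ vectors $b$, this has probability at most $q^{-n}$. Summing over $j$ proves (ii). \qed

\section{Proof of Lemma \ref{lem:bias}}\label{app:bias}

Choose $x_j\in C_j$ with $\sum_ic_ix_{1,i}\cdots x_{d,i}\ne0$. For $0\le j\le d$, put $\bT_j=\bV_1\otimes\dots\otimes\bV_j$, with $\bT_0=\bF$, and
\[
 \Phi_j\triangleq\sum_{i\in\cI}c_i\,x_{j+1,i}\cdots x_{d,i}\;Y_i^1\otimes\dots\otimes Y_i^j\in\bT_j .
\]
Thus $\Phi_0\neq0$ and $\Phi_d=\Phi$. Let $\Omega_j$ be the event that $\mathsf C_l=C_l$ for all $l\le j$.

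A value $h$ of $H_j$ determines whether $\Omega_{j-1}$ holds, and it determines $\Phi_{j-1}=\Phi_{j-1}(h)$. It also determines the span $I(h)\subseteq\bT_{j-1}$ of the tensors $Y_i^1\otimes\dots\otimes Y_i^{j-1}$. We have
\[
 \dim I(h)\le R,\qquad \Phi_{j-1}(h)\in I(h),\qquad \Phi_j\in I(h)\otimes\bV_j .
\]
Let $\lambda$ be a linear functional on $\bT_{j-1}$. Given $H_j=h$, we have $(\lambda\otimes\id)\Phi_j=b\cdot Y^j$ for the fixed vector with entries $b_i=c_ix_{j+1,i}\cdots x_{d,i}\,\lambda(Y_i^1\otimes\dots\otimes Y_i^{j-1})$. It satisfies $\langle b,x_j\rangle=\lambda(\Phi_{j-1}(h))$. So Lemma~\ref{lem:lin}(i) gives, for every $v\in\bV_j$,
\begin{align}\label{eq:fresh}
 \Pr[\Omega_j,\ (\lambda\otimes\id)\Phi_j=v\mid H_j=h]\le q^{-n}\qquad\text{whenever }\lambda(\Phi_{j-1}(h))\ne0 .
\end{align}

\emph{Step 1: the tensors avoid small subspaces.} We claim that, for every subspace $M\subseteq\bT_j$ with $\dim M<s^j$,
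\begin{align}\label{eq:avoid}
 \Pr[\Omega_j,\ \Phi_j\in M]\le j\,q^{-n/2}.
\end{align}
For $j=0$ we have $M=0$ and $\Phi_0\notin M$. For $j\ge1$, call $h$ \emph{heavy} if $\Pr[\Omega_j,\ \Phi_j\in M\mid H_j=h]>q^{-n/2}$. Choose heavy values $h_1,\dots,h_k$, for as long as possible, such that
\[
 \Phi_{j-1}(h_a)\notin I_{a-1},\qquad\text{where }I_a\triangleq I(h_1)+\dots+I(h_a)\text{ and }I_0=0 .
\]
The process stops because the spaces $I_a$ strictly increase.

Put $M_a=M\cap(I_a\otimes\bV_j)$. Take $\lambda_a$ that vanishes on $I_{a-1}$ but not at $\Phi_{j-1}(h_a)$. Then $\lambda_a\otimes\id$ annihilates $M_{a-1}$. Given $H_j=h_a$, the event $\Phi_j\in M$ implies $\Phi_j\in M_a$. So heaviness and (\ref{eq:fresh}) force $(\lambda_a\otimes\id)M_a$ to have more than $q^{n/2}$ elements. Hence $\dim M_a-\dim M_{a-1}>n/2$ for each $a$, and
\[
 \dim I_k\le Rk\le(\dim M)/s<s^{j-1}.
\]
Every heavy $h$ satisfies $\Omega_{j-1}$, and it has $\Phi_{j-1}(h)\in I_k$ because the process has stopped. By induction, $H_j$ is heavy with probability at most $(j-1)q^{-n/2}$. The other values of $H_j$ contribute at most $q^{-n/2}$. This proves (\ref{eq:avoid}).

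\emph{Step 2: a high moment.} Put
\[
 \mu(G)\triangleq\bE\,\big|\bE[\theta\,\chi(G(\Phi))\mid H_d]\big|^2,\qquad t\triangleq\lceil s^{d-1}/R\rceil .
\]
Now let $h_1,\dots,h_t$ be independent copies of $H_d$. Given these, draw independent runs $\omega_a,\omega_a'$ from the conditional distribution given $H_d=h_a$, for $1\le a\le t$. Expanding $\mu(G)^t$ and averaging the character over $G$ gives
\begin{align}\label{eq:moment}
 \bE_G\,\mu(G)^t\le\Pr\Big[\omega_1,\dots,\omega_t\in\Omega,\ \ \sum_{a=1}^t\big(\Phi(\omega_a)-\Phi(\omega'_a)\big)=0\Big].
\end{align}

Condition on all $h_a$ and all $\omega_a'$, and again write $I_a=I(h_1)+\dots+I(h_a)$. Call $a$ \emph{fresh} if $\Phi_{d-1}(h_a)\notin I_{a-1}$. For fresh $a$, take $\lambda_a$ that vanishes on $I_{a-1}$ but not at $\Phi_{d-1}(h_a)$. Applying $\lambda_a\otimes\id$ to the equation in (\ref{eq:moment}) removes all terms with index below $a$. The equation therefore prescribes $(\lambda_a\otimes\id)\Phi(\omega_a)$ in terms of $\omega_{a+1},\dots,\omega_t$. Reveal the runs in the order $\omega_t,\dots,\omega_1$ and use (\ref{eq:fresh}). The conditional probability of the event in (\ref{eq:moment}) is then at most $\prod_a\xi_a$, where
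\[
 \xi_a\triangleq\begin{cases}q^{-n},&a\text{ is fresh},\\ \mathbf 1[h_a\text{ satisfies }\Omega_{d-1}],&\text{otherwise.}\end{cases}
\]
Each $\xi_a$ is a function of $h_1,\dots,h_a$. Since $\dim I_{a-1}\le(t-1)R<s^{d-1}$, inequality (\ref{eq:avoid}) gives
\[
 \bE[\xi_a\mid h_1,\dots,h_{a-1}]\le q^{-n}+(d-1)q^{-n/2}\le dq^{-n/2}.
\]
Thus $\bE_G\,\mu(G)^t\le(dq^{-n/2})^t$. By (\ref{eq:num}) we have $d\le q^{n/8}$, so Markov's inequality yields
\[
 \Pr_G\big[\mu(G)>q^{-n/4}\big]\le(dq^{-n/4})^t\le q^{-nt/8}\le q^{-s^d/4}.
\]
For every $G$ with $\mu(G)\le q^{-n/4}$, the Cauchy--Schwarz inequality gives (\ref{eq:bias}). \qed

\end{document}
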